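# ON THE OPTIMAL RATE OF ITERATED RECONSTRUCTION OF PARTIALLY OBSERVED FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

When no fragment covers the whole domain, the algorithm of Liebl and Kneip reconstructs a function by predicting repeatedly from one window to the next. We determine the minimax rate for estimating the outcome of a fixed number $m\ge2$ of such runs. The data are $T$ independent centered curves per pair of adjacent windows, with $n$ noisy measurements per window. We assume bounded kurtosis, Sobolev smoothness of index $a>1$, and a one-run tail condition with exponent $0<\theta\le1-1/a$. The minimax mean squared error then has exact order
$$n^{-\theta^m}+T^{-\min\{a\theta/(1+a\theta),\;a\theta^m\}},$$
where the second term gains a factor $\log T$ if its two exponents coincide. A multilevel estimator attains this rate. Truncation at a fixed number of true principal components misses the rate in $T$ by a power. For noise-free Gaussian fragments we also find, up to logarithms, the minimax rate for the canonical completion of the covariance between the first and the last window.

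*AMS subject classifications:* Primary 62M20, 62G05, 62C20, 62H25.

*Keywords and phrases:* functional fragments, iterated linear prediction, minimax lower bounds, covariance completion.

## 1. Introduction

Let $X$ be a centered random function on $[0,m+1]$, and divide the domain into the windows $O_j=[j-1,j]$. Suppose that each training curve is seen on only two adjacent windows. The covariance function $\gamma$ is then inaccessible far from the diagonal, so a curve seen on $O_1$ cannot be regressed directly to a point $u\in O_{m+1}$.

Liebl and Kneip (preprint, Section 4) bridge this distance by iteration. They predict $O_2$ from $O_1$, treat the result as data, predict $O_3$, and so on. Their application uses five runs, but their rates (Theorem 5.2) concern one. The published version, Kneip and Liebl (2020), adds an inequality for the accumulated population error, while its estimation theory again treats one run. This leaves open how well the outcome of several runs can be estimated by any method.

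We answer this question under a moment condition and two regularity conditions, both of which involve only the estimable part of $\gamma$. A smoothness index $a$ bounds the eigenvalues in each window by $Ck^{-a}$. An exponent $\theta$ limits how much a single run relies on small eigenvalues. The bounds used in the proof of Liebl and Kneip's Theorem 5.2 correspond to $\theta=1-1/a$. With $\kappa=a\theta/(1+a\theta)$, our findings for $m\geq 2$ are as follows.

1. Each additional run multiplies the optimal exponent of $n$ by $\theta$.
2. The optimal exponent of $T$ stays at $\kappa$ as long as $a\theta^m>\kappa$, and decays geometrically afterwards. If every run is free of prediction error, the exponent is $a\theta^m$ throughout.
3. Fixed truncation levels cannot attain the rate in $T$, even with known eigenfunctions and exact scores.
4. If $a\theta^{m-1}<1$, there is a Gaussian class on which noise-free complete curves give the rate $T^{-1}$, whereas noise-free fragments give $T^{-a\theta^{m-1}}$ up to logarithms.

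A single run is a functional regression problem. Its rates are studied by Cai and Hall (2006), Crambes and Mas (2013) and, for discrete noisy data, Yan and Yao (2026). Kraus (2015) reconstructs fragments when $\gamma$ is estimable everywhere. Descary and Panaretos (2019) and Delaigle et al. (2021) give conditions under which short fragments identify $\gamma$. Closest to our problem is the work of Waghmare and Panaretos (2022), who introduce the canonical completion of $\gamma$. Their Theorem 7.1, under regularity conditions different from ours, gives an upper bound whose exponent deteriorates with the number of intervals. We know of no earlier lower bound that depends on this number, either for completion or for reconstruction.

Several of our tools have precedents. Backward chains of regressions appear in Longstaff and Schwartz (2001). Regularizing different parts of a response differently is the multilevel idea of Jin et al. (2023), developed there for a single operator. Geometrically decaying exponents are familiar from the propagation of smallness (Alessandrini et al., 2009). That an unknown design covariance makes scalar functionals hard to estimate was shown by Verzelen and Gassiat (2018) and Kong and Valiant (2018); see also Lu (2026). Our fourth finding rests on this phenomenon, and we prove the version that we need.

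Section 2 defines the target. Sections 3 and 4 describe the data and the estimator, Section 5 states the rates, and Section 6 concludes. The assumptions and all proofs are in the supplement.

## 2. Iterated prediction of partially observed functions

Fix $m\ge2$, $a>1$ and $0<\theta\le1-1/a$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb P)$. For operators, $\|\cdot\|$ is the operator norm. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the $L^2$ norm of a function on a window.

Let $\mathcal H$ be the closed span of all $X(v)$. Let $\mathcal H_j$ be that of $\{X(v):v\in O_j\}$, and let $P_j$ be the orthogonal projection onto $\mathcal H_j$. Put $A_jg=\int_{O_j}gX$. The covariance operator $A_j^*A_j$ has positive eigenvalues $\lambda_{jk}$ with eigenfunctions $\phi_{jk}$. The standardized scores and the predictive eigenfunctions are
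$$\xi_{jk}=\lambda_{jk}^{-1/2}A_j\phi_{jk},\qquad \tilde\phi_{jk}(u)=\lambda_{jk}^{-1/2}\langle\xi_{jk},X(u)\rangle .$$

One run of the Liebl–Kneip predictor is $P_jX(u)=\sum_k\lambda_{jk}^{1/2}\xi_{jk}\tilde\phi_{jk}(u)$. Substituting each run into the next gives, by linearity, our target
$$R_1(u)=P_1P_2\cdots P_mX(u),\qquad u\in O_{m+1}.$$
More generally we set $R_{m+1}=X(u)$ and $R_j=P_jR_{j+1}$. For $v\in O_1$, the function $\gamma_\star(v,u)=\langle X(v),R_1(u)\rangle$ is the canonical completion of Waghmare and Panaretos (2022).

Assumptions A1 (moments) and A2 (smoothness) are listed in Appendix A. The central assumption is the following.

**A3** For all $j\le m$, $u\in O_{j+1}$ and $\rho>0$,
$$\sum_{k:\,\lambda_{jk}\le\rho}\lambda_{jk}\,\tilde\phi_{jk}(u)^2\le M\rho^\theta .$$

*Remarks on Assumption A3.* Liebl and Kneip control their truncation error by $\lambda_{jk}\le Ck^{-a}$ and a uniform bound on $\tilde\phi_{jk}$. These give A3 with $\theta=1-1/a$, because $\sum_k\min(\rho,Ck^{-a})\le C'\rho^{1-1/a}$. We need no eigenvalue gaps.

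Let $\mathcal P$ be the class of laws satisfying A1–A3. Let $\mathcal P_0$ be the subclass with perfect reconstruction, meaning that $\mathcal H_{j+1}\subseteq\mathcal H_j$ for all $j$. On $\mathcal P_0$ we have $R_1(u)=X(u)$.

### 2.1. Theoretical properties

The difficulty of recovering $P_jx$ from window $j$ is measured by
$$\mathcal E_j(x,\rho)=\inf_g\big\{\|P_jx-A_jg\|^2+\rho|g|^2\big\}=\sum_k\frac{\rho}{\lambda_{jk}+\rho}\langle x,\xi_{jk}\rangle^2 .$$

**Theorem 2.1.** *Under A1–A3, for all $\rho>0$, $j\le m$ and $u\in O_{m+1}$:*

*(a) $\mathcal E_j(A_{j+1}g,\rho)\le C\rho^\theta|g|^2$ for all $g\in L^2(O_{j+1})$.*

*(b) $\mathcal E_j(R_j,\rho)\le C\rho^{\theta^{m+1-j}}$ and $\mathcal E_{m+1}(R_{m+1},\rho)\le C\rho^\theta$.*

The proof is in Appendix B.

## 3. Estimation

For $j=1,\dots,m$, sample $j$ consists of $T$ copies of $X$ observed on $O_j\cup O_{j+1}$. A further copy, the curve to be reconstructed, is observed on $O_1$. In each window where a curve is observed, we record the pairs $(Y_i,U_i)$ with
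$$Y_i=X(U_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
Here $U_i$ is uniform on the window and $\varepsilon_i\sim N(0,\sigma^2)$ with $\sigma>0$. Curves, design points and errors are all independent. Constants $c,C>0$ may depend on $a,\theta,m,M,\sigma$, but never on $n$, $T$ or $u$.

For $k=1,2,4,\dots$, let $V_k$ be the piecewise polynomials of degree less than $\lceil a\rceil$ on $k$ equal cells of the window at hand. Let $\Pi_k$ be the $L^2$ projection onto $V_k$. The observable counterpart of $A_jg$ is
$$Y_j(g)=n^{-1}\sum_{i=1}^nY_i\,g(U_i),$$
computed from the measurements in $O_j$. Let $K$ be the largest power of two with $K\le\min(n^{1/a},c_0T)$, where $c_0\le1$ is the constant of Lemma B.1.

Split each sample into two halves, with empirical root mean square norms $\|\cdot\|_{\rm I}$ and $\|\cdot\|_{\rm II}$. In sample $j$, let $\hat Q_kh$ be the minimizer of $\|Y_{j+1}(h)-Y_j(f)\|_{\rm II}$ over $f\in V_k$, taking the one of least norm in case of ties. Put $\hat Q_{1/2}=0$.

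## 4. Prediction algorithm

The algorithm carries a weight function from the target back to the observed window.

**Start.** Let $g_{m+1}\in V_K$ represent evaluation at $u$, so that $\int g_{m+1}f=f(u)$ for all $f\in V_K$.

**Run $j=m,\dots,1$.** Using sample $j$, compute for $k=1,2,4,\dots,K$
$$f_k=\arg\min_{f\in V_K}\big\{\|Y_{j+1}(g_{j+1}-f)\|_{\rm I}^2+\tau_k|f|^2\big\},\qquad\tau_k=Tk^{-1-a\theta},$$
and set
$$g_j=\sum_k(\hat Q_k-\hat Q_{k/2})(g_{j+1}-f_k).\tag{1}$$

**Output.** Evaluate $Y_1(g_1)$ on the new curve and clip it to $[-T^a,T^a]$. This is $\hat R(u)$.

By Theorem 2.1(a), the part $f_k$ of the response contributes little signal at resolution $k$. Subtracting it keeps its variance out of that level. Under perfect reconstruction we replace (1) by
$$g_j=\hat Q_Kg_{j+1}.\tag{2}$$

## 5. Asymptotic results

Define $\operatorname{Risk}(\hat R)=\sup_{u\in O_{m+1}}\mathbb E(\hat R(u)-R_1(u))^2$. With $\kappa=a\theta/(1+a\theta)$, put
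$$r_m(T)=\begin{cases}T^{-\kappa},&a\theta^m>\kappa,\\ T^{-\kappa}\log T,&a\theta^m=\kappa,\\ T^{-a\theta^m},&a\theta^m<\kappa.\end{cases}$$
Throughout this section, $M$ exceeds a constant depending on $(a,\theta,m)$, and $T$ exceeds a constant not depending on $n$. Infima run over all estimators.

**Theorem 5.1 (Minimax rates for $m$ runs).** *Uniformly in $n\ge1$:*

*(a) $\inf_{\hat R}\sup_{\mathcal P}\operatorname{Risk}(\hat R)\asymp n^{-\theta^m}+r_m(T)$, and estimator (1) attains this rate.*

*(b) $\inf_{\hat R}\sup_{\mathcal P_0}\operatorname{Risk}(\hat R)\asymp n^{-\theta^m}+T^{-a\theta^m}$, and estimator (2) attains this rate.*

*(c) Both lower bounds persist if the training curves are complete and noise-free. They are realized by Gaussian laws with known eigenfunctions, with $R_1(u)=P_1X(u)$, and with*
$$\lambda_{jk}=k^{-a},\qquad\sup_{u\in O_{j+1}}\lambda_{jk}\tilde\phi_{jk}(u)^2\le Ck^{-1-a\theta}.\tag{3}$$

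*Remarks on Theorem 5.1.* By (c), the lower bounds also apply to estimating the optimal reconstruction $P_1X(u)$. For $\theta=1-1/a$, condition (3) says that the predictive eigenfunctions of every run are uniformly bounded. Thus neither this property nor regularly spaced eigenvalues prevent the geometric loss.

Next consider an idealized form of the Liebl–Kneip estimator, which is given the true eigenvalues, the true eigenfunctions and noise-free fragments:
$$\hat R^{\rm tr}(u)=(\xi_{11},\dots,\xi_{1K_1})\,\hat\Gamma_1\cdots\hat\Gamma_{m-1}\,\hat c(u).$$
Here $\hat\Gamma_j$ is the $K_j\times K_{j+1}$ matrix of the means of $\xi_{jk}\xi_{j+1,l}$ in sample $j$. The vector $\hat c(u)$ holds the means of $\xi_{mk}X(u)$, $k\le K_m$, in sample $m$. Least squares coefficients, with $K_j\le T$, may be used in place of these means.

**Theorem 5.2 (Truncation is suboptimal).** *For each $T$ there is a Gaussian law in $\mathcal P$ satisfying (3) such that, for all deterministic $K_1,\dots,K_m$,*
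$$\operatorname{Risk}(\hat R^{\rm tr})\ge c\,T^{-a\theta^m/(1+a\theta^m)}.$$

*Remarks on Theorem 5.2.* For every $m\ge2$ this exponent is strictly below $\min(\kappa,a\theta^m)$. For $a=2$, $\theta=1/2$, two runs and large $n$, the minimax rate is $T^{-1/2}\log T$, while truncation gives at best $T^{-1/3}$. For $a=4$ and $\theta=3/4$ the exponents are as follows.

| Number of runs $m$ | 2 | 3 | 5 | 6 | 8 |
|---|---|---|---|---|---|
| Minimax exponent of $n$ | 0.56 | 0.42 | 0.24 | 0.18 | 0.10 |
| Minimax exponent of $T$ | 0.75 | 0.75 | 0.75 | 0.71 | 0.40 |
| The same under perfect reconstruction | 2.25 | 1.69 | 0.95 | 0.71 | 0.40 |
| Exponent of $T$ for truncation, at most | 0.69 | 0.63 | 0.49 | 0.42 | 0.29 |

Our last result isolates the loss caused by fragmentation itself. Let $\mathcal G$ be the Gaussian laws in $\mathcal P$. We use two subclasses.

- $\mathcal G_1$ consists of the laws with $\gamma=\gamma_\star$ on $O_1\times O_{m+1}$ and $X=\xi\psi_1$ on $O_1$. Here $\xi\sim N(0,1)$, and $\psi_1$ is a fixed smooth function defined in Appendix B.
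- $\mathcal G_2$ consists of the laws for which A3 also holds in the reverse direction, that is, for $j\ge2$ and $u\in O_{j-1}$.

We say that a minimax risk *has exponent $\alpha$* if it lies between $cT^{-\alpha}(\log T)^{-9}$ and $CT^{-\alpha}$.

**Theorem 5.3 (The cost of fragmentation).** *Let all fragments be observed continuously and without noise. Measure the risk for $\gamma_\star$ by $\sup_{v\in O_1,u\in O_{m+1}}\mathbb E(\hat\gamma(v,u)-\gamma_\star(v,u))^2$.*

*(a) Over $\mathcal G$, the minimax risk for $\gamma_\star$ has exponent $\min(1,a\theta^{m-1})$.*

*(b) Over $\mathcal G_1$, the minimax risk for $R_1(u)=P_1X(u)$ has the same exponent. With $T$ complete curves it is $O(T^{-1})$.*

*(c) Over $\mathcal G_2$, the minimax risk for $\gamma_\star$ has exponent $\min\{1,\,a\theta^{\lfloor m/2\rfloor}+a\theta^{\lceil m/2\rceil}\}$.*

*Remarks on Theorem 5.3.* In (b) the optimal reconstruction is a multiple of one observed score. The fragments can nevertheless fail to reveal even the sign of that multiple. Part (c) shows that regularity in both directions slows the geometric decay but does not remove it.

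## 6. Conclusion

Under A1–A3, each additional run lowers the exponent in the number of measurements per curve. It lowers the exponent in the number of curves only beyond an explicit threshold. The multilevel estimator attains these rates, whereas fixed truncation does not. Our results concern independent centered curves and a fixed number of prescribed windows, and the tuning uses the constants of the class. We do not treat serial dependence or adaptive tuning.

## References

Alessandrini, G., Rondi, L., Rosset, E. and Vessella, S. (2009). The stability for the Cauchy problem for elliptic equations. *Inverse Problems* **25** 123004.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22** 366–389.

Cai, T. T. and Hall, P. (2006). Prediction in functional linear regression. *Ann. Statist.* **34** 2159–2179.

Crambes, C. and Mas, A. (2013). Asymptotics of prediction in functional linear regression with functional outputs. *Bernoulli* **19** 2627–2651.

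Delaigle, A., Hall, P., Huang, W. and Kneip, A. (2021). Estimating the covariance of fragmented and other related types of functional data. *J. Amer. Statist. Assoc.* **116** 1383–1401.

Descary, M.-H. and Panaretos, V. M. (2019). Recovering covariance from functional fragments. *Biometrika* **106** 145–160.

Jin, J., Lu, Y., Blanchet, J. and Ying, L. (2023). Minimax optimal kernel operator learning via multilevel training. *ICLR*. arXiv:2209.14430.

Kneip, A. and Liebl, D. (2020). On the optimal reconstruction of partially observed functional data. *Ann. Statist.* **48** 1692–1717.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Kraus, D. (2015). Components and completion of partially observed functional data. *J. R. Stat. Soc. Ser. B* **77** 777–801.

Liebl, D. and Kneip, A. (preprint). On the optimal reconstruction of partially observed functional data. University of Bonn.

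Longstaff, F. A. and Schwartz, E. S. (2001). Valuing American options by simulation: a simple least-squares approach. *Rev. Financ. Stud.* **14** 113–147.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* **166** 1175–1194.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* **10** 855–859.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24** 3683–3710.

Waghmare, K. G. and Panaretos, V. M. (2022). The completion of covariance kernels. *Ann. Statist.* **50**. arXiv:2107.07350.

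Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

---

# Supplement

## APPENDIX A: LIST OF ASSUMPTIONS

**A1 (Moments).** $X$ is centered, with continuous paths and continuous covariance. Moreover, $\sup_u\gamma(u,u)\le M$, and $\mathbb Ex^4\le M\|x\|^4$ for all $x\in\mathcal H$.

**A2 (Smoothness).** For all $x\in\mathcal H$ and $j\le m+1$, the function $A_j^*x=\langle x,X(\cdot)\rangle$ has squared Sobolev $H^{a/2}(O_j)$ norm at most $M\|x\|^2$. Equivalently, the reproducing kernel Hilbert space of $\gamma$ on each window embeds into $H^{a/2}$ with norm at most $\sqrt M$.

**A3 (One-run tail condition).** As stated in Section 2.

## APPENDIX B: PROOFS

We use two standard properties of piecewise polynomials. First, $|f-\Pi_kf|\le Ck^{-a/2}\|f\|_{H^{a/2}}$. Second, $\sup_v g(v)^2\le Ck|g|^2$ for $g\in V_k$. By A2 and duality, the first gives
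$$\|A_j(I-\Pi_k)\|\le Ck^{-a/2}.\tag{4}$$

For $f=A_{m+1}^*x$, the two properties together bound $(\Pi_{2k}-\Pi_k)f$ uniformly by $Ck^{(1-a)/2}\|x\|$. Sum over the dyadic levels and take the supremum over $\|x\|\le1$. The representer $g_{u,k}\in V_k$ of evaluation at $u$ then satisfies
$$|g_{u,k}|^2\le Ck,\qquad\|X(u)-A_{m+1}g_{u,k}\|^2\le Ck^{1-a}.\tag{5}$$

**Proof of Theorem 2.1.** Since $\rho/(\lambda+\rho)=\int_\lambda^\infty\rho(t+\rho)^{-2}dt$, Assumption A3 gives, for $v\in O_{j+1}$,
$$\mathcal E_j(X(v),\rho)\le M\int_0^\infty t^\theta\rho\,(t+\rho)^{-2}dt\le C\rho^\theta .$$
The map $x\mapsto\mathcal E_j(x,\rho)^{1/2}$ is a seminorm bounded by $\|x\|$. Minkowski's integral inequality therefore proves (a).

The display also proves (b) for $j=m$. For $j<m$ and any $g$, part (a) yields
$$\mathcal E_j(R_j,\rho)=\mathcal E_j(R_{j+1},\rho)\le2\|R_{j+1}-A_{j+1}g\|^2+C\rho^\theta|g|^2 .$$
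Hence $\mathcal E_j(R_j,\rho)\le C\mathcal E_{j+1}(R_{j+1},\rho^\theta)$, and induction applies. The bound for $\mathcal E_{m+1}$ follows from (5) with $k\asymp\rho^{-1/a}$ when $\rho\le1$, and from A1 otherwise. □

For dyadic $k\le K$, let $\mathcal S_{jk}=\{Y_j(g):g\in V_k\}$. Let $S_{jk}$ be the $L^2(\mathbb P)$ projection onto this space, with $S_{j,1/2}=0$.

**Lemma B.1.** *Under A1 and A2, for $c_0$ sufficiently small:*

*(i) $\|Y_j(\Pi_kg)-A_jg\|^2\le Ck^{-a}|g|^2$ for all $g\in L^2(O_j)$.*

*(ii) For $x\in\mathcal H$, we have $S_{jk}x=S_{jk}P_jx$ and $\|P_jx-S_{jk}x\|^2\le C\mathcal E_j(x,k^{-a})$. Also $S_{jk}Y_{j+1}(g)=S_{jk}A_{j+1}g$.*

*(iii) $\mathbb Ey^4\le C\|y\|^4$ for all $y\in\mathcal S_{jK}+\mathcal S_{j+1,K}$.*

*(iv) In a half-sample covering $O_j$, with probability at least $1-2e^{-cT}$, every $y\in\mathcal S_{jK}$ has empirical mean square at least $\|y\|^2/2$.*

**Proof.** Write $Y_j(g)=A_jg+e_j(g)$. Given $X$, the terms $e_j$ are centered and independent across windows. They are thus orthogonal to $\mathcal H$ and to each other. Moreover,
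$$\sigma^2|g|^2/n\le\|e_j(g)\|^2\le(M+\sigma^2)|g|^2/n.\tag{6}$$
Together with (4) and $n^{-1}\le k^{-a}$, this gives (i). Part (ii) follows from (i) and these orthogonality relations.

For $g\in V_K$, expand the fourth moment of $e_j(g)$ conditionally on $X$. Using A1 and $K\le n$, we get
$$\mathbb Ee_j(g)^4\le C\Big(n^{-3}\!\int g^4+n^{-2}|g|^4\Big)\le Cn^{-2}|g|^4\le C\|e_j(g)\|^4 .$$
Each $y$ in (iii) is an orthogonal sum of an element of $\mathcal H$ and two such terms. This proves (iii).

For (iv) we use Theorem 1.1 of Oliveira (2016). Let $Z\in\mathbb R^d$ have second moment matrix $\Sigma$ and satisfy $\mathbb E(b^\top Z)^4\le h^2(b^\top\Sigma b)^2$ for all $b$. Then, with probability at least $1-\delta$, the empirical second moment matrix of $N$ independent copies dominates
$$\big(1-9h\sqrt{(d+2\log(2/\delta))/N}\big)\Sigma .$$
In our case $h\le C$, $d\le\lceil a\rceil c_0T$ and $N\ge\lfloor T/2\rfloor$. □

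**Proof of Theorem 5.1, upper bounds.** Let $\delta_j=\|Y_j(g_j)-R_j\|$, where the norm refers to a fresh curve with $g_j$ held fixed. By (5) and (6),
$$\delta_{m+1}^2\le C(K^{1-a}+K/n)\le CK^{-a\theta}.$$

Fix $j\le m$ and condition on $g=g_{j+1}$, which is independent of sample $j$. Write $y=Y_{j+1}(g)$ and $S_k=S_{jk}$. Let $\Omega_{\rm I}$ be the event in Lemma B.1(iv) for window $j+1$ and the first half of sample $j$. Let $\Omega_{\rm II}$ be that for window $j$ and the second half. By Lemma B.1(ii) and Theorem 2.1(b),
$$\|S_Ky-R_j\|\le\delta_{j+1}+\|S_KR_{j+1}-P_jR_{j+1}\|\le\delta_{j+1}+CK^{-a\theta^m/2}.\tag{7}$$

*Step 1: a variance bound.* Identify random variables with their vectors of values in the second half. Let $\hat S_k$ be the empirical projection onto $\mathcal S_{jk}$, with $\hat S_{1/2}=0$. Let $w\in\mathcal S_{jK}+\mathcal S_{j+1,K}$ be fixed and orthogonal to $\mathcal S_{jK}$ in $L^2(\mathbb P)$. Let $(z_i)$ be an $L^2(\mathbb P)$-orthonormal basis of $\mathcal S_{jk}$. On $\Omega_{\rm II}$,
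$$\|\hat S_kw\|_{\rm II}^2=\sup_{z\in\mathcal S_{jk}}\frac{\langle z,w\rangle_{\rm II}^2}{\|z\|_{\rm II}^2}\le2\sum_i\langle z_i,w\rangle_{\rm II}^2 .$$
The products $z_iw$ are centered, so Lemma B.1(iii) gives
$$\mathbb E\big[\|\hat S_kw\|_{\rm II}^2\mathbb 1_{\Omega_{\rm II}}\big]\le C(k/T)\|w\|^2.\tag{8}$$

*Step 2: decomposition into levels.* The operators $\hat D_k=\hat S_k-\hat S_{k/2}$ are mutually orthogonal empirical projections with sum $\hat S_K$. Put $w_k=(I-S_K)Y_{j+1}(g-f_k)$. Since $\hat D_k$ annihilates $\mathcal S_{j,k/2}$, definition (1) gives
$$Y_j(g_j)-S_Ky=\sum_k\hat D_k\big[w_k-(S_K-S_{k/2})Y_{j+1}(f_k)\big].$$
By Lemma B.1(ii) and Theorem 2.1(a), or by A1 when $k=1$,
$$\|(S_K-S_{k/2})Y_{j+1}(f)\|^2\le Ck^{-a\theta}|f|^2=C(k/T)\tau_k|f|^2 .$$
Now condition on the first half, which fixes the $f_k$. On $\Omega_{\rm II}$ we may pass to the empirical norm, in which the levels are orthogonal. With (8) we obtain
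$$\mathbb E\big[\|Y_j(g_j)-S_Ky\|^2\mathbb 1_{\Omega_{\rm II}}\big]\le C\sum_k\frac kT\big(\|Y_{j+1}(g-f_k)\|^2+\tau_k|f_k|^2\big).\tag{9}$$

*Step 3: the ridge fits.* On $\Omega_{\rm I}$, the $k$th bracket in (9) is at most $2(\|Y_{j+1}(g-f)\|_{\rm I}^2+\tau_k|f|^2)$ for every $f\in V_K$. Take $f=\Pi_Kf^0$, where $f^0$ attains $\mathcal E_{j+1}(R_{j+1},\tau_k)$. Note that $\tau_k\ge K^{-a}$, because $1+a\theta\le a$. By Lemma B.1(i) and Theorem 2.1(b), the expectation of the bracket on $\Omega_{\rm I}$ is therefore at most
$$C\delta_{j+1}^2+C\mathcal E_{j+1}(R_{j+1},\tau_k)\le C\delta_{j+1}^2+C\min\big(1,\tau_k^{\theta^{m-1}}\big).$$
Here we used $m\ge2$.

*Step 4: summation.* Put
$$k_0=T^{1/(1+a\theta)},\qquad\nu=1-(1+a\theta)\theta^{m-1}=1-a\theta^m/\kappa.\tag{10}$$
Then $k_0/T=T^{-\kappa}$. Over dyadic $k\le T$ we have $\sum_kk/T\le2$ and
$$\sum_k\frac kT\min\big(1,\tau_k^{\theta^{m-1}}\big)=T^{-\kappa}\sum_k\min\big\{k/k_0,(k/k_0)^\nu\big\}\le Cr_m(T).$$
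The three cases of $r_m(T)$ correspond to $\nu<0$, $\nu=0$ and $\nu>0$. Combining this with (7) and $K^{-a}\asymp n^{-1}+T^{-a}$ gives
$$\mathbb E\big[\delta_j^2\mathbb 1_{\Omega_{\rm I}\cap\Omega_{\rm II}}\mid g_{j+1}\big]\le C\big(\delta_{j+1}^2+n^{-\theta^m}+r_m(T)\big).$$

Iterate this over $j$. By A1, clipping adds at most $C\,\mathbb ER_1^4/T^{2a}\le CT^{-2a}$. The exceptional events add at most $CT^{2a}e^{-cT}$. This proves the upper bound in (a).

For (b), estimator (2) satisfies $Y_j(g_j)-S_Ky=\hat S_K(y-S_Ky)$. On $\mathcal P_0$ we have $R_j=R_{j+1}$, so (7) gives $\|y-S_Ky\|\le2\delta_{j+1}+CK^{-a\theta^m/2}$. By (8), the same recursion now holds with $T^{-a\theta^m}$ in place of $r_m(T)$. □

**Construction of the least favourable processes.** Choose $\chi\in C_c^\infty(0,1)$ with $\sum_{i\in\mathbb Z}\chi^2(v+i/2)=2$. Put $\psi_k(v)=\sqrt2\chi(v)\cos(4\pi kv)$ for $k\ge1$. These functions are orthonormal and uniformly bounded. By Leibniz's rule and interpolation,
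$$\Big\|\sum_kc_k\psi_k\Big\|_{H^{a/2}}^2\le C\sum_kk^ac_k^2.\tag{11}$$
We translate them to each window without change of notation, and write $\Psi c=\sum_kk^{-a/2}c_k\psi_k$.

Let $X=\Psi\xi_j$ on $O_j$, where the $\xi_j$ are jointly Gaussian and each is a standard normal sequence. The paths are continuous, since the covariance is Hölder continuous. Thus A1 holds, A2 follows from (11), and $\lambda_{jk}=k^{-a}$. It remains to couple the $\xi_j$ so that (3) holds, since (3) implies A3.

Let $D(N)=\{N,\dots,2N-1\}$. The Rudin–Shapiro signs $\epsilon_k$ satisfy $\sup_t|\sum_{k\le N}\epsilon_ke^{ikt}|\le C\sqrt N$ for all $N$ (Rudin, 1959). Let $b(N)$ be the unit vector with entries $\epsilon_k/\sqrt N$ on $D(N)$ and zero elsewhere. Summation by parts and orthonormality give
$$\sup_v(\Psi b(N))(v)^2\le CN^{-a},\qquad|\Psi b(N)|^2\ge(2N)^{-a}.\tag{12}$$

A *track* consists of integers $N_1,\dots,N_{m+1}\ge1$ and a vector $\beta$ supported on $D(N_1)$, such that
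$$|\beta|\le1,\qquad\max_k\beta_k^2\,N_2^{-a}\le CN_1^{-1-a\theta},\qquad N_{j+1}\ge(N_j/2)^\theta\quad(2\le j\le m).\tag{13}$$
It carries the standard normal variable $\eta=\beta^\top\xi_1+(1-|\beta|^2)^{1/2}\omega$, where $\omega$ is a fresh $N(0,1)$ variable.

Take tracks indexed by $i$ whose sets $D(N_{ij})$ are disjoint for each fixed $j$. Put $b_{ij}=b(N_{ij})$ and
$$\xi_j=\zeta_j+\sum_ib_{ij}\big(\eta_i-b_{ij}^\top\zeta_j\big),\qquad j\ge2.$$
We use two versions of this construction.

- *Version I.* The $\zeta_j$ are fresh independent standard normal sequences.
- *Version II.* There is one track, with $|\beta|=1$. The sequence $\zeta_j$ is $\xi_{j-1}$ with the coordinates in $D(N_{j-1})$ deleted and the others renumbered in order.

In both versions $\zeta_j$ is standard normal and independent of the $\eta_i$. Hence $\xi_j$ is standard normal, and $b_{ij}^\top\xi_j=\eta_i$.

To check (3), let $u\in O_{j+1}$. For $k\in D(N_{ij})$, the covariance $\langle\xi_{jk},X(u)\rangle$ equals $(\Psi b_{i,j+1})(u)$ times the $k$th entry of $b_{ij}$, or of $\beta_i$ if $j=1$. By (12) and (13), its square is at most $Ck^{-1-a\theta}$. For all other $k$, the covariance vanishes in Version I. In Version II such a coordinate receives a new index $l\ge k/2$. Its squared covariance is then at most $Cl^{-a}\le Ck^{-1-a\theta}$, again by (12).

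Both versions therefore lie in $\mathcal P$. In Version I,
$$R_1(u)=P_1X(u)=\sum_i(\beta_i^\top\xi_1)\,(\Psi b_{i,m+1})(u).\tag{14}$$
Version II lies in $\mathcal P_0$. There, $X$ on $O_{m+1}$ equals $\eta\Psi b(N_{m+1})$ plus a fixed function of $(\xi_{1k})_{k\notin D(N_1)}$.

**Proof of Theorem 5.1, lower bounds and part (c).** We bound the risk integrated over $u\in O_{m+1}$. The estimator is given all $mT$ training curves completely and without noise.

*The term $n^{-\theta^m}$.* Use Version II with $N_j=\lceil n^{\theta^{j-1}/a}\rceil$ and $\beta=b(N_1)$. This is a single law, so the training data are irrelevant. For the new curve, reveal $\xi_1-\eta\beta$, which is independent of $\eta$. The measurements then reduce to $\eta(\Psi\beta)(U_i)+\varepsilon_i$. By (12), the conditional variance of $\eta$ is at least $(1+CnN_1^{-a}/\sigma^2)^{-1}\ge c$. The risk is thus at least $cN_{m+1}^{-a}\ge cn^{-\theta^m}$.

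*The term $T^{-a\theta^m}$ on $\mathcal P_0$.* Put $d=mT$. Use Version II with $N_j=\lceil(2d)^{\theta^{j-1}}\rceil$. Draw $\beta$ uniformly from
$$\mathbb F=\{\beta\in\mathbb R^{2d}:|\beta|=1,\ \max_k\beta_k^2\le2/d\}.$$
This set has normalized spherical measure at least $4^{-2d}$. Indeed, a standard normal vector has all absolute entries in $[1,2]$ with at least this probability, and its direction then lies in $\mathbb F$.

The training data inform about $\beta$ only through $(Z,Z\beta)$, where $Z$ is a $d\times2d$ standard normal matrix. Reveal $\xi_1$ for the new curve. The Bayes risk is then at least $cN_{m+1}^{-a}\,\mathbb E|\hat\beta-\beta|^2$, where $\hat\beta(Z,Z\beta)$ is the posterior mean.

Let $\beta$ be uniform on the whole sphere for the moment, and let $\beta'$ be its projection onto $\ker Z$. Then $|\beta'|^2$ is Beta$(d/2,d/2)$, so $\mathbb P(|\beta'|\le t)\le(Ct)^d$. Given $(Z,Z\beta)$, the length $|\beta'|$ is known and $\beta'/|\beta'|$ is uniform on the unit sphere of $\ker Z$. A ball of radius $t$ covers at most a fraction $(Ct)^{d-1}$ of that sphere. For small $t$, every function $\hat\beta$ of the data therefore satisfies
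$$\mathbb P(|\hat\beta-\beta|\le t^2)\le2(Ct)^{d-1}.$$
Conditioning on $\mathbb F$ multiplies this bound by at most $16^d$. For a small absolute constant $t$, the result is at most $1/2$. The Bayes risk is thus at least $cN_{m+1}^{-a}\ge cT^{-a\theta^m}$.

*The term $r_m(T)$ on $\mathcal P$.* Recall (10). Fix an integer $B\ge2$ with $B^{(1+a\theta)\theta^{m-1}/a}\ge4$. Use Version I with one track for each $i\ge0$ such that $B^i\le T^\kappa$, and put
$$N_{i1}=\lfloor k_0\rfloor B^i\le T,\qquad N_{ij}=\big\lceil B^{i(1+a\theta)\theta^{j-2}/a}\big\rceil\quad(j\ge2).$$
Let the entries of $\beta_i$ be $\pm(8mT)^{-1/2}$, with arbitrary signs. The choice of $B$ makes the index sets disjoint. Condition (13) holds because $T^{-1}N_{i2}^{-a}\le(k_0B^i)^{-1-a\theta}$.

Each complete curve is a fixed function of $\xi_1$, the $\eta_i$ and the $\zeta_j$. Changing one sign changes only the regression of one $\eta_i$ on $\xi_1$, whose residual variance is at least $7/8$. The Kullback–Leibler divergence between the two laws of the data is therefore less than $1/2$.

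Given the training data, expand $\hat R$ in the orthogonal system $\xi_{1k}\Psi b_{i,m+1}$, $k\in D(N_{i1})$, and call the coefficients $\hat\beta_{ik}$. By (14) and Bessel's inequality, the integrated conditional risk is at least
$$\sum_i|\Psi b_{i,m+1}|^2\sum_k(\hat\beta_{ik}-\beta_{ik})^2 .$$
Under uniform signs, the two-point bound applied to each coordinate gives $\mathbb E(\hat\beta_{ik}-\beta_{ik})^2\ge c/T$. This is Assouad's argument (Tsybakov, 2009, Section 2.7). The minimax risk is hence at least
$$c\sum_iN_{i,m+1}^{-a}\frac{N_{i1}}T\ge cT^{-\kappa}\sum_{i:\,B^i\le T^\kappa}B^{i\nu}\ge c\,r_m(T).$$

All the laws used have the properties listed in (c). □

**Proof of Theorem 5.2.** Put $N=\lceil T^{1/(1+a\theta^m)}\rceil$, so that $2\le N\le T$. Use Version I with two tracks. The first has all $N_j=1$ and $\beta=b(1)/2$. The second has $N_j=\lceil N^{\theta^{j-1}}\rceil\geq2$ and $\beta=b(N)/2$.

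If $K_1<N$, the estimator is orthogonal to the second term of (14). Its integrated risk is then at least $cN^{-a\theta^m}$.

If $K_1\ge N$, condition on $w=\hat\Gamma_2\cdots\hat\Gamma_{m-1}\hat c(u)$, which is independent of sample 1. The vector $\hat\Gamma_1w$ is unbiased for the covariances of $w^\top\xi_2$ with the $\xi_{1k}$. Its total variance is at least $\frac34|w|^2K_1/T$. For sample means this follows from $\operatorname{Var}(\xi_{1k}w^\top\xi_2)\ge|w|^2$. For least squares, argue conditionally on the design $Z$. The residual variance is at least $\frac34|w|^2$, and $\mathbb E\operatorname{tr}(Z^\top Z)^{-1}\ge K_1/T$ by Jensen's inequality.

The first entry of $\hat\Gamma_1w$ has a mean of absolute value at most $|w|/2$. By (14), it should equal $\psi_1(u)/2$. The conditional risk at $u$ is therefore at least
$$\tfrac14\big(|\psi_1(u)|-|w|\big)_+^2+\tfrac34|w|^2N/T\ge c\,\psi_1(u)^2N/T .$$
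Both $N^{-a\theta^m}$ and $N/T$ have the claimed order. □

**Proof of Theorem 5.3, upper bounds.** Now take dyadic $K\asymp T$ with $\dim V_K\le T/4$. Let $S_j$ be the projection onto $A_jV_K$, and let $d_j$ be the dimension of that space. By (4), $\|(P_j-S_j)x\|^2\le C\mathcal E_j(x,K^{-a})$.

Put $y_{m+1}=X(u)$. For $j=m,\dots,2$, let $y_j\in A_jV_K$ be the least squares fit of $y_{j+1}$ in sample $j$. Let $\hat\gamma(v,u)$ be the mean of $X(v)y_2$ in sample 1.

Given $y_{j+1}$, this is a Gaussian regression with Gaussian design. In an orthonormal basis, the error $y_j-S_jy_{j+1}$ is centered with covariance matrix
$$\|y_{j+1}-S_jy_{j+1}\|^2\,I/(T-d_j-1).$$
It follows that $\mathbb E\|y_j\|^2\le\mathbb E\|y_{j+1}\|^2\le M$, and that each regression adds $O(1/T)$ to the variance of $\hat\gamma$. So does the final sample mean. Moreover, $\mathbb E\hat\gamma=\langle X(v),S_2\cdots S_mX(u)\rangle$.

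Put $x_1=X(v)$ and $x_j=S_jx_{j-1}$. Since $P_j-S_j$ is a projection, telescoping gives
$$\gamma_\star-\mathbb E\hat\gamma=\sum_{j=2}^m\big\langle(P_j-S_j)x_{j-1},\,(P_j-S_j)R_{j+1}\big\rangle .$$
By Theorem 2.1, the second factor has squared norm at most $CT^{-a\theta^{m+1-j}}$. The first factor is bounded, which proves the upper bound in (a).

On $\mathcal G_2$, put $R_1'=X(v)$ and $R_j'=P_jR_{j-1}'$. Theorem 2.1, applied in the reverse direction, gives $\|(P_j-S_j)R'_{j-1}\|^2\le CT^{-a\theta^{j-1}}$. By induction, $\|x_j-R_j'\|^2$ and $\|(P_j-S_j)x_{j-1}\|^2$ obey the same bound. The squared bias is thus at most $C\max_jT^{-a(\theta^{j-1}+\theta^{m+1-j})}$. By convexity the maximum occurs at $j-1=\lfloor m/2\rfloor$, which proves the upper bound in (c).

On $\mathcal G_1$, fix $v_0\in O_1$ with $\psi_1(v_0)\ne0$. Then $R_1(u)=\xi\,\gamma_\star(v_0,u)/\psi_1(v_0)$, so the upper bound in (b) follows from (a). With complete curves, use the sample mean of $\xi X(u)$ as the coefficient of $\xi$. □

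The lower bounds rest on the following lemma. It hides a chain of latent variables inside one window.

**Lemma B.2.** *Let $L=\lceil\log_2T\rceil$ and $N=C_1L^4T$, where $C_1$ is a sufficiently large absolute integer. For $\beta_1,\dots,\beta_L\in\mathbb R^N$, let*
$$W_l=(z_l-z_{l-1})\beta_l+E_l,\qquad W=(W_1,\dots,W_L),$$
*where $z_0,\dots,z_L$ and all entries of the $E_l$ are independent $N(0,1)$ variables.*

*(i) If $L^2/2\le|\beta_l|^2\le2L^2$ for all $l$, then $I\preceq\operatorname{Cov}(W)\preceq9L^2I$ and $\operatorname{Cov}(z_0,z_L\mid W)\ge e^{-2}/(L+1)$.*

*(ii) Draw the $\beta_l$ independently from $N(0,L^2I/N)$, and then draw $2T$ conditionally independent copies of $(sz_0,W,z_L)$. The total variation distance between the resulting laws for $s=1$ and $s=-1$ tends to zero as $T\to\infty$.*

**Proof of (i).** The first claim follows from $\sum_l|\beta_l|^2(z_l-z_{l-1})^2\le8L^2|z|^2$.

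Given $W$, the precision matrix of $z$ is $I+\sum_l|\beta_l|^2(e_l-e_{l-1})(e_l-e_{l-1})^\top$, where $e_l$ are the coordinate vectors. Let $(q_0,\dots,q_L)$ be the last column of its inverse. Summing all of its defining equations, or only the first $l$, gives
$$\sum_iq_i=1,\qquad|\beta_l|^2(q_l-q_{l-1})=\sum_{i<l}q_i\quad(1\le l\le L).$$
Hence the $q_l$ are positive and increasing, with $q_l\le(1+2/L)q_{l-1}$. It follows that $1\le(L+1)e^2q_0$.

**Proof of (ii).** Stack the copies into vectors $\mathbf z_l\in\mathbb R^{2T}$ and $2T\times N$ matrices $\mathbf W_l$. Given the $\mathbf z_l$, the matrices are independent. The columns of $\mathbf W_l$ are independent $N(0,I+hh^\top/N)$ vectors, where $h=L(\mathbf z_l-\mathbf z_{l-1})$.

Put $t=|h|^2/N$ and $G_l=\mathbf W_l\mathbf W_l^\top/N$. The log-likelihood of $\mathbf W_l$, relative to $h=0$, is the even function
$$F_l(\mathbf z_l-\mathbf z_{l-1})=\frac N2\Big\{\frac t{1+t}-\log(1+t)\Big\}+\frac{h^\top(G_l-I)h}{2(1+t)} .$$
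For $t\le1$, the Hessians in $h$ of the two terms have norms at most $3t$ and $C\|G_l-I\|$. Thus $\|\nabla^2F_l\|\le CL^2(t+\|G_l-I\|)$.

Let $\mathbb B$ be the centered ball of radius $2\sqrt{2T}$ in $\mathbb R^{2T}$. For arguments in $\mathbb B-\mathbb B$ we have $t\le32/(C_1L^2)$. The sample covariance of $N\ge d$ centered Gaussian vectors in $\mathbb R^d$ is within $C\|\Sigma\|\sqrt{d/N}$ of their covariance $\Sigma$, with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). Hence the event
$$\mathbf z_l\in\mathbb B\quad\text{and}\quad\|G_l-I\|\le CC_1^{-1/2}L^{-2}\quad\text{for all }l$$
has probability $1-O(Le^{-cT})$. For $C_1$ large, it implies $\|\nabla^2F_l\|\le1/8$ on $\mathbb B-\mathbb B$.

Condition on this event and on all the $\mathbf W_l$. The pair $(\mathbf z_0,\mathbf z_L)$ then has density proportional to $\exp\{\Phi_L(x,y)-|x|^2/2-|y|^2/2\}$ on $\mathbb B^2$, where $\Phi_1(x,y)=F_1(y-x)$ and
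$$\Phi_{l+1}(x,y)=\log\int_{\mathbb B}\exp\{\Phi_l(x,z)+F_{l+1}(y-z)-|z|^2/2\}\,dz .$$

We claim that, on $\mathbb B^2$,
$$\|\partial_y^2\Phi_l\|\le1/4,\qquad\|\partial_x\partial_y\Phi_l\|\le4^{-l}.\tag{15}$$
This is clear for $l=1$. Suppose it holds for $l$. The normalized integrand is then a probability density on the convex set $\mathbb B$ whose negative logarithm has Hessian at least $I/2$. For such a density, the inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}f\le2\,\mathbb E|\nabla f|^2$. Hence $|\operatorname{Cov}(f,g)|\le2\operatorname{Lip}(f)\operatorname{Lip}(g)$. Differentiating under the integral yields
$$\partial_x\partial_y\Phi_{l+1}=\operatorname{Cov}\big(\partial_x\Phi_l(x,z),\nabla F_{l+1}(y-z)\big),$$
$$\partial_y^2\Phi_{l+1}=\mathbb E\nabla^2F_{l+1}(y-z)+\operatorname{Cov}\big(\nabla F_{l+1}(y-z)\big).$$
Their norms are at most $2\cdot4^{-l}/8$ and $1/8+2/64$, respectively. This proves (15).

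Since the $F_l$ are even, $\Phi_L(-x,-y)=\Phi_L(x,y)$. Therefore
$$2|\Phi_L(x,y)-\Phi_L(-x,y)|=|\Phi_L(x,y)-\Phi_L(-x,y)-\Phi_L(x,-y)+\Phi_L(-x,-y)| .$$
By (15), the right side is at most $4|x||y|\,4^{-L}\le32/T$. Reversing the sign of $\mathbf z_0$ thus changes the conditional density by a factor between $e^{-16/T}$ and $e^{16/T}$. □

**Proof of Theorem 5.3, lower bounds.** First let $X=\xi\psi_1$ on $O_1$ and $X=\eta\psi_1$ on every other window. Here $\xi$ and $\eta$ are jointly Gaussian and standard, with correlation $\pm T^{-1/2}/2$. Both laws lie in $\mathcal G_1\cap\mathcal G_2$, and the divergence between the two laws of the data is bounded. The two-point bound gives $c/T$ in all three parts.

Next take $W\in\mathbb R^{LN}$ as in Lemma B.2(i), and put
$$\lambda=(L^3N)^{-a}\asymp(L^7T)^{-a}.$$
For $p\in\{2,\dots,m\}$, let $\mu_j=\lambda^{\theta^{|j-p|}}$. For (c), take $p=\lfloor m/2\rfloor+1$. For (a) and (b), take $p=2$ and reset $\mu_1=1$. With $s=\pm1$, define
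$$X|_{O_j}=\begin{cases}s\,\mu_j^{1/2}z_0\,\psi_1,&j<p,\\ \lambda^{1/2}\sum_{k\le LN}W^{(k)}\psi_k,&j=p,\\ \mu_j^{1/2}z_L\,\psi_1,&j>p,\end{cases}$$
where $W^{(k)}$ is the $k$th coordinate of $W$. Finally, make the parts to the left and right of $O_p$ conditionally independent given $W$. This changes the law of no fragment, and it ensures $\gamma=\gamma_\star$ on $O_1\times O_{m+1}$.

Assumption A2 follows from (11), since $9L^2\lambda(LN)^a\le9$. The variance of $X$ is at most $C\lambda L^3N\le C\lambda^\theta$ on $O_p$, and at most $C\mu_j$ on any other window $O_j$. This gives A1.

All positive eigenvalues on $O_j$ are at least $\mu_j$. The sum in A3 therefore vanishes for $\rho<\mu_j$. For $\rho\ge\mu_j$ it is at most the variance on the neighbouring window, which is at most $C\mu_j^\theta$. This holds for the right-hand neighbour in (a) and (b), and for both neighbours in (c). The laws thus lie in $\mathcal G_1$ and $\mathcal G_2$, respectively.

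In the model of Lemma B.2, $z_0$ and $z_L$ are independent, so $\langle z_0,P_pz_L\rangle=-\operatorname{Cov}(z_0,z_L\mid W)=-q_0$. As $\gamma_\star$ depends only on the laws of the fragments,
$$\gamma_\star(v,u)=-s\,q_0\,(\mu_1\mu_{m+1})^{1/2}\psi_1(v)\psi_1(u),\qquad q_0\ge e^{-2}/(L+1).$$

Only samples $p-1$ and $p$ have laws that depend on $s$ or the $\beta_l$. They are distributed as fixed functions of the $2T$ copies in Lemma B.2(ii). Conditioning the prior on $L^2/2\le|\beta_l|^2\le2L^2$ for all $l$ changes it by $o(1)$ in total variation. Under a uniform sign $s$, every test for $s$ therefore errs with probability at least $1/3$ for large $T$. At a fixed pair $(v_0,u_0)$ with $\psi_1(v_0)\psi_1(u_0)\ne0$, the Bayes risk for $\gamma_\star$ is consequently at least
$$c\,\mu_1\mu_{m+1}L^{-2}\asymp T^{-\alpha}L^{-7\alpha-2}.$$
Here $\alpha=a\theta^{m-1}$ in (a) and (b), and $\alpha=a\theta^{\lfloor m/2\rfloor}+a\theta^{\lceil m/2\rceil}$ in (c). For $\alpha\le1$, this is at least $cT^{-\alpha}(\log T)^{-9}$. For $\alpha>1$, the bound $c/T$ suffices.

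For (b), any $\hat R$ yields the estimator $\psi_1(v_0)\,\mathbb E[\xi\hat R(u_0)\mid\text{training data}]$ of $\gamma_\star(v_0,u_0)$. By the Cauchy–Schwarz inequality, its mean squared error is at most $\psi_1(v_0)^2\operatorname{Risk}(\hat R)$. The lower bounds therefore carry over to $R_1$. □
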